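# Robust Model Selection Using Normal Pseudo-Responses, for I.I.D. Errors and Designs with Polynomially Small Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust model selection has advanced by replacing least squares criteria with robust analogues one at a time. It is shown that, when the outliers come from the error distribution, one transformation of the data does this for all criteria at once. Consider a linear model with an intercept, i.i.d. errors from an unknown distribution $F$, and a fixed design whose leverages are at most $n^{-a}$ for some $a>0$. This allows up to $n^{1-a}$ covariates, however correlated. The responses can be replaced by randomized pseudo-responses that follow, up to a vanishing total variation distance, a normal linear model with the same design and the same slopes. No moments, symmetry or density are required of $F$. The variance of the new errors converges to the inverse Fisher information of $F$, which is the smallest possible value. Hence every normal-theory method for selection, false discovery control or post-selection inference asymptotically keeps its unconditional error rates. For fixed $a$ the computing time is polynomial, although of high degree. The main tool is a dimension-free construction of random vectors with prescribed small cumulant tensors.

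*Key words:* Model selection, robustness, pseudo-observations, comparison of experiments, cumulants.

*2020 MSC:* 62J05, 62F35, 62B15

## 1 Introduction

Most of what is known about choosing among linear models concerns normal errors. For that case there are good algorithms for comparing subsets, consistency theorems with many covariates, and exact methods for inference after selection. A few gross errors can invalidate the resulting analysis. We are concerned with regressions that have many covariates and whose errors follow an unknown distribution, which may be skewed and heavy-tailed.

Robust versions of the classical criteria have been built one by one. Examples are AIC (Ronchetti, 1985), $C_p$ (Ronchetti and Staudte, 1994) and the bootstrap criterion of Shao (1996), which was made robust by Müller and Welsh (2005). Salibian-Barrera and Van Aelst (2008) made the last of these feasible for larger models by replacing the robust refits on bootstrap samples with weighted least squares and a linear correction. Their consistency theorem has a fixed number of covariates, and its proof uses an assumption tied to symmetric errors. They also note that the efficient all-subsets algorithms need a criterion based on residual sums of squares, and they therefore use backward elimination.

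Their work suggests a more ambitious question. Can all the robust computation be done once, without loss of efficiency, so that what remains *is* a normal least squares problem? The pseudo-observations of Bickel (1976) have this purpose. They are justified by the asymptotic normality of a fixed number of contrasts of an M-estimator, which is well understood in growing dimension (Huber, 1973; Portnoy, 1985; Mammen, 1989). However, the event that a search selects a given model involves all $p$ coordinates in a complicated way. To cover every selection method one needs normality in total variation.

The closest results of that kind known to us are the following. Grama and Nussbaum (2002) prove asymptotic equivalence with a normal model for nonparametric regression with a known error distribution and smoothness above $1/2$. Cai and Zhou (2009) allow unknown symmetric errors and show that the medians of up to about $n^{2/3}$ bins can be treated as normal data. Lou, Bresler and Pananjady (2024) transform single observations from certain known distributions into nearly normal ones, at the price of a variance that grows with the required accuracy. The exponent $2/3$ is a real obstacle. Beyond it, even the ideal linear approximation of an M-estimator can be at total variation distance nearly one from its normal approximation (Remark 1).

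In this paper we answer the question affirmatively for i.i.d. errors with any unknown distribution, and for any fixed design whose leverages are at most $n^{-a}$, with $a>0$ arbitrarily small. We construct pseudo-responses within total variation distance $O(\sqrt{p/n})$ of a normal linear model with the true slopes, uniformly over large classes of error distributions. An adaptive version, for which the distance still tends to zero, attains the Fisher information bound. We also show that this variance cannot be improved and that some condition on the leverages is necessary. Outliers in the covariates, and errors whose distribution depends on the covariates, are not covered.

The idea is to add a small amount of noise that cancels the higher cumulants of a robust estimator. Independent noise added to each observation cannot do this in general, since a variable with small variance cannot have a large negative fourth cumulant. It can be done for the $p$-dimensional estimator as a whole. Matching cumulants by polynomials in a normal variable goes back to Cornish and Fisher (1938); see Davie (2014) for fixed dimension. We obtain a version whose constants do not depend on the dimension. It combines the integration by parts of Nourdin and Peccati (2010) with a tensor inequality in the spirit of Mingo and Speicher (2012). Our formal cumulants play the role of the signed kernels of Lou *et al.* (2024). We also use sample splitting as in Bickel (1982), and Taylor corrections from independent estimates as in Koltchinskii and Li (2023).

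Section 2 gives the definitions and Section 3 constructs the pseudo-responses. The main theorems are in Section 4 and their consequences for model selection in Section 5. Section 6 concludes, and all proofs are in the Appendix.

## 2 Definitions

We consider only models with an intercept. We center the covariates and absorb the intercept in the errors, so that

$$y_i=x_i'\beta+e_i,\qquad i=1,\dots,n,\qquad \sum_{i=1}^n x_i=0. \tag{1}$$

The design matrix $X$ is fixed and has rank $p\ge 1$. The errors are independent copies of a variable $e$ with distribution $F$. A model is a set $\alpha\subset\{1,\dots,p\}$ with $p_\alpha$ elements, and $H_\alpha$ is the projection on the corresponding columns of $X$. The true model is $\alpha_0=\{j:\beta_j\neq0\}$. The maximal leverage is $h=\max_i x_i'(X'X)^{-1}x_i$.

We call a function on $\mathbb R$ *smooth* if it and each of its derivatives are bounded. The asymptotic variance of the M-estimator with smooth score $\psi$ is

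$$V(\psi,F)=\operatorname{var}\psi(e)\big/\{E\psi'(e)\}^2 .$$

The Fisher information is $I(F)=\sup\{E\psi'(e)\}^2/E\psi^2(e)\in(0,\infty]$, where the supremum is over continuously differentiable $\psi$ with compact support and $E\psi^2(e)>0$. If it is finite, $F$ has an absolutely continuous density $f$ and $I(F)=\int f'^2/f$ (Huber and Ronchetti, 2009, Section 4.4). By the Cauchy–Schwarz inequality, $V(\psi,F)\ge1/I(F)$.

We write $d_{TV}$ for the total variation distance between distributions, or between the distributions of random vectors. The letters $G$ and $N$ denote standard normal vectors, and $\zeta$ a standard normal variable. Each use of them in a construction is a new independent draw.

For $c=(c_1,\dots,c_k)\in\mathbb R^k$, define the *formal moments* $m_j(c)$ by

$$\exp\Big(\sum_{j=1}^k c_jt^j/j!\Big)=\sum_{j=0}^k m_j(c)\,t^j/j!+O(t^{k+1}). \tag{2}$$

The map $c\mapsto(m_1,\dots,m_k)$ is a polynomial bijection of $\mathbb R^k$ with a polynomial inverse. No probability distribution need have these moments.

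## 3 Normal pseudo-responses

Fix $a\in(0,1]$ and suppose that $h\le n^{-a}$. Put

$$\omega=n^{-a/4},\qquad k=\lceil 8/a\rceil+1,\qquad\text{so that}\qquad h\le\omega^4,\quad \omega^{k-1}\le n^{-2}. \tag{3}$$

Only the mean vector $X\beta$ matters in the construction, so we reparametrize to have $X'X=I$.

### 3.1 Random vectors with prescribed cumulants

Let $A$ be a tensor with at least two indices. Each split of the indices into two nonempty groups turns $A$ into a matrix. Let $\|A\|_*$ be the largest operator norm of these matrices, and let $\|A\|_2$ be the Euclidean norm of the entries. For a family $C=(C_1,\dots,C_k)$, where $C_j$ is a symmetric tensor of order $j$ on $\mathbb R^p$, put

$$\|C\|_\omega=\max_{2\le j\le k}\omega^{2-j}\|C_j\|_* .$$

Let $\mathrm{He}_q(G)$ be the tensor of Hermite polynomials of degree $q$, so that $\mathrm{He}_1(G)=G$ and $\mathrm{He}_2(G)=GG'-I$. We write $A[\mathrm{He}_q(G)]$ for its contraction with the last $q$ indices of $A$.

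**Proposition 1** *There is an $\varepsilon_k\in(0,1)$, depending only on $k$, with the following property. If $\|C\|_\omega<\varepsilon_k$, there are symmetric tensors $T_2,\dots,T_k$ such that*

$$Z[C]=C_1+G+\sum_{j=2}^kT_j[\mathrm{He}_{j-1}(G)] \tag{4}$$

*has mean $C_1$, covariance $I+C_2$, and $j$th cumulant tensor $C_j$ for $3\le j\le k$. The map $(C_2,\dots,C_k)\mapsto(T_2,\dots,T_k)$ vanishes at zero and is continuously differentiable, with derivative of norm at most one for $\|\cdot\|_\omega$.*

We call such a family $C$ *admissible*. For other families we put $Z[C]=G$.

### 3.2 The transformation

The tuning parameters are a smooth score $\psi$, a scale $s>0$, a noise level $\sigma>0$ and a fraction $0<\vartheta\le1/\{6(k+3)\}$. If any step is undefined, the output is $y^*=0$.

*Step 1: splitting.* Put the observations in random order. Let $J_0,\dots,J_{k+2}$ be consecutive blocks of length $n_0=2\lfloor\vartheta n/2\rfloor$, and let the main block $J_{k+3}$ contain the rest. Write $W_J=\sum_{i\in J}x_ix_i'$.

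*Step 2: pilot estimates.* For $l=0,\dots,k$, divide $J_l$ into consecutive pairs and take the difference of the two observations in each pair. Add a standard normal variable to each differenced response. Let $b_l$ be Huber's M-estimate from these data, with score $\psi_H(r)=\max(-2,\min(r,2))$.

*Step 3: calibration.* For smooth $g$, estimate $Eg(e)$ by

$$\hat Eg=\frac1{n_0}\sum_{i\in J_{k+1}}\sum_{l=0}^k\frac{g^{(l)}(y_i-x_i'b_0)}{l!}\prod_{m=1}^l x_i'(b_0-b_m). \tag{5}$$

Let $t_m=m/(2ks)$. By inverting a Vandermonde matrix, choose complex constants $\gamma_{lm}$ such that $\sum_{m=0}^k\gamma_{lm}\exp(-\mathrm it_mu)=u^l+O(|u|^{k+1})$ for $0\le l\le k$. Put

$$g_l(r)=\operatorname{Re}\sum_{m=0}^k\gamma_{lm}\frac{\exp(\mathrm it_mr)}{\hat E\exp(\mathrm it_m\,\cdot)} . \tag{6}$$

Thus $g_l(e-u)$ is nearly unbiased for $u^l$ when $u$ is small.

*Step 4: the update.* An update takes a block $J$, a pilot estimate $b$, a smooth function $\chi$, a polynomial $Q$ and a noise level $\sigma$. Put $w=\max(0,\hat E\chi^2)$ and $z_i=W_J^{-1/2}x_i$. Let $\mu_{jl}$ be the coefficient of $u^l$ in $E(-u+Q(u)+\sqrt w\,\zeta)^j$. Define $c(r)\in\mathbb R^k$ by

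$$m_1(c(r))=\chi(r),\qquad m_j(c(r))=\sum_{l=0}^k\mu_{jl}\,g_l(r),\quad 2\le j\le k. \tag{7}$$

The updated estimate is

$$U(J,b,\chi,Q,\sigma)=b+\sigma W_J^{-1/2}(Z[C]+N),\qquad C_j=\sigma^{-j}\sum_{i\in J}c_j(y_i-x_i'b)\,z_i^{\otimes j}. \tag{8}$$

The term $C_1$ gives the usual one-step M-estimator. The remainder is centered noise.

*Step 5: two updates.* Compute

$$b^\circ=U(J_{k+2},b_0,-g_1,0,1),\qquad b^+=U(J_{k+3},b^\circ,\chi,Q,\sigma),$$

where

$$\chi=\frac{\psi-\hat E\psi}{\hat E\psi'},\qquad Q(u)=\sum_{l=2}^k\frac{(-u)^l\,\hat E\psi^{(l)}}{l!\,\hat E\psi'} . \tag{9}$$

Let $w^\circ$ and $w$ be the values of $w$ in these two updates. The estimate $b^\circ$ will be nearly normal but inefficient. The estimate $b^+$ will be efficient, but it contains a polynomial in the error of $b^\circ$.

*Step 6: final correction.* Let $J=J_{k+3}$ and $S=(w^\circ+2)^{1/2}W_{J_{k+2}}^{-1/2}$. Let $\kappa(B)$ be the family of the first $k$ cumulant tensors, with the data held fixed, of

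$$B=\sigma^{-1}\sum_{i\in J}z_i\,Q(x_i'SG). \tag{10}$$

Put $\hat b=b^++\sigma W_J^{-1/2}(Z[-\kappa(B)]+N)$. For a target variance $\tau^2$, the *pseudo-responses* are

$$y^*=X\hat b+\{\tau^2I_n-(w+4\sigma^2)XW_J^{-1}X'\}^{1/2}N. \tag{11}$$

## 4 Normality and efficiency

**Theorem 1** *Fix $a\in(0,1]$, a smooth $\psi$, $s>0$ and $\tau^2>v>0$. Consider model (1) and assume that*

*(A1) $h\le n^{-a}$;*

*(A2) $P(|e|\le s)\ge3/4$;*

*(A3) $E\psi'(e)\ge1/s$ and $V(\psi,F)\le v$.*

*There are $\sigma$, $\vartheta$ and $K$, depending only on $(a,\psi,s,v,\tau)$, such that for every $\beta\in\mathbb R^p$*

$$d_{TV}\big(y^*,\ \mathcal N(X\beta,\tau^2I_n)\big)\le K\sqrt{p/n}. \tag{12}$$

The bound tends to zero because $p\le nh\le n^{1-a}$. It is uniform in $F$. For example, with $\psi=\tanh$ and suitable $s$ and $v$, it holds at once for every mixture of a standard normal distribution with up to 20% of arbitrary contamination.

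The next theorem needs no knowledge of $F$.

**Theorem 2** *Fix $a\in(0,1]$. There is a randomized transformation, depending only on $a$, that returns $y^*$ and a number $\hat\tau>0$ with the following property. For every distribution $F$, uniformly over $\beta$ and over the designs in (1) that satisfy (A1),*

$$d_{TV}\Big(\big(\hat\tau,\ (y^*-X\beta)/\hat\tau\big),\ (\hat\tau,N)\Big)\to0\qquad\text{and}\qquad\hat\tau^2\xrightarrow{P}1/I(F),$$

*where $N$ is independent of $\hat\tau$.*

In particular, fix any $\tau^2>1/I(F)$. Adding independent normal noise of variance $\max(0,\tau^2-\hat\tau^2)$ to each pseudo-response gives (12) with $o(1)$ on the right.

**Theorem 3** *Suppose that, along a sequence of designs, some randomized transformation of $y$ has distance $o(1)$ from $\mathcal N(X\beta,\tau^2I_n)$, uniformly in $\beta$, with $\tau$ fixed. The transformation may depend on $F$.*

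*(i) If $h\to0$, then $\tau^2\ge1/I(F)$.*

*(ii) For Cauchy errors and any even $m=o(\log p)$, there are designs with $n=pm\to\infty$ and $h=1/m$ for which no such transformation exists, whatever $\tau$.*

**Remark 1** The cancellation of cumulants is needed. The design in Theorem 3(ii) has $p$ columns with disjoint supports, each containing $m/2$ entries $+1$ and $m/2$ entries $-1$. Consider it for general $m$. Take the linear approximation of an M-estimator whose score $\psi(e)$ has a nonzero fourth cumulant, and add normal noise of at most comparable variance. The standardized coordinates are independent, with a common fourth cumulant of exact order $1/m$. The sum of their fourth Hermite polynomials has mean of order $p/m$ and standard deviation $O(\sqrt p)$. Hence the distance from the matching normal distribution tends to one when $p/m^2=p^3/n^2\to\infty$.

**Remark 2** Step 2 consists of $k+1$ convex quadratic programs. The other steps use tensors with $O(k^2)$ indices. The tensors in (4) are found by an iteration that halves the error at each step. After $O(\log n)$ steps the error in $Z[C]$ is at most $1/n$ in $L^2$, and hence at most $1/n$ in total variation once $N$ is added. The cost is thus $n^{O(k^2)}$ real arithmetic operations, function evaluations and normal draws.

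## 5 Consequences for model selection

The definition of total variation gives the following at once.

**Corollary 1** *Under the assumptions of Theorem 1, let $D$ be any procedure, possibly randomized, and let $\ell$ be any loss with values in $[0,1]$. For every $\beta$,*

$$\big|E\,\ell(\beta,D(X,y^*))-E\,\ell(\beta,D(X,X\beta+\tau N))\big|\le K\sqrt{p/n}.$$

*Under (A1) alone, the same holds with $o(1)$ on the right for every fixed $F$ and $\tau^2>1/I(F)$, using the pseudo-responses described after Theorem 2.*

Thus, for these designs, any parameter set and any such loss, the minimax risk under $F$ is asymptotically no larger than under normal errors with variance $\tau^2>1/I(F)$.

### 5.1 Example – All subsets

Let $\hat\alpha$ minimize, over all $2^p$ models,

$$M(\alpha)=|(I-H_\alpha)y^*|^2+4\tau^2p_\alpha\log n. \tag{13}$$

This is a penalized residual sum of squares, so the algorithm of Furnival and Wilson (1974) applies, and no submodel needs a robust fit. A standard normal-theory argument gives its consistency.

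**Corollary 2** *Under the assumptions of Theorem 1, suppose that $|(I-H_\alpha)X\beta|^2\ge49\tau^2|\alpha_0\setminus\alpha|\log n$ for every $\alpha$. Then $P(\hat\alpha=\alpha_0)\to1$.*

### 5.2 Example – False discoveries

With normal errors and $n\ge2p$, the knockoff+ filter at level $q$ has false discovery rate at most $q$ (Barber and Candès, 2015). Under the assumptions of Theorem 1, applying it to $y^*$ gives a false discovery rate of at most $q+K\sqrt{p/n}$. Its power is within $K\sqrt{p/n}$ of its power under normal errors with variance $\tau^2$.

### 5.3 Example – Inference after selection

With normal errors, the intervals of Berk *et al.* (2013) cover the coefficients of the projection of $X\beta$ on the selected model with a prescribed probability, whatever the selection rule. Under the assumptions of Theorem 1, computing them from $y^*$ lowers this probability by at most $K\sqrt{p/n}$.

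## 6 Conclusions

For i.i.d. errors and polynomially small leverages, robust model selection reduces to normal model selection with the best possible variance. The reduction does not depend on the criterion, the search strategy or the size of the true model.

Several questions remain open. There is a gap between the sufficient condition $h\le n^{-a}$ and the failure shown for $h\log n\to\infty$. The method is randomized, its constants are large, and we have not studied it numerically, so we do not propose it as a practical competitor to the fast and robust bootstrap. Finally, we prove a reduction in one direction only, and do not claim that the two experiments are equivalent.

## 7 Appendix

Below, $K$ and the constants in $O(\cdot)$ depend only on the fixed quantities in Theorem 1. In Lemmas 2 and 3 and Proposition 1 they depend only on $k$. We may assume that $n$ is large, since otherwise (12) holds by increasing $K$.

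**Lemma 1** *(a) Let $A\circ B$ be a contraction of $A$ with $B$ along one or more pairs of indices, in which each tensor keeps at least one free index. Then $\|A\circ B\|_*\le\|A\|_*\|B\|_*$.*

*(b) Let $2\le j\le k+1$. If $\sum_iz_{il}z_{il}'\preceq KI$ and $|z_{il}|\le K\omega^2$ for $l=1,\dots,j$, then*

$$\Big\|\sum_ic_i\,z_{i1}\otimes\dots\otimes z_{ij}\Big\|_*=O\big(\omega^{2(j-2)}\max_i|c_i|\big).$$

*(c) If one index of $A$ takes $p$ values, then $\|A\|_2\le\sqrt p\,\|A\|_*$.*

**Proof** (a) Let $D$ be the contracted indices. Split the free indices into nonempty groups $I_A\cup I_B$ and $O_A\cup O_B$, where the subscript shows the tensor to which they belong. If $I_A$ and $O_B$ are nonempty, the resulting matrix is the product

$$(\mathrm{Id}_{O_A}\otimes B_{D\cup I_B\to O_B})\,(A_{I_A\to O_A\cup D}\otimes\mathrm{Id}_{I_B}),$$

whose norm is at most $\|A\|_*\|B\|_*$. Otherwise $I_B$ and $O_A$ are nonempty, and we exchange the roles of $A$ and $B$.

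(b) A split into $l$ and $j-l$ indices gives a matrix $U\operatorname{diag}(c_i)V'$, where $U'U$ is the entrywise product of $l$ Gram matrices. Entrywise multiplication by a positive semidefinite matrix increases the operator norm by at most a factor equal to its largest diagonal entry. Hence $\|U\|=O(\omega^{2(l-1)})$, and likewise $\|V\|=O(\omega^{2(j-l-1)})$.

(c) The matrix that separates this index from the others has rank at most $p$. ∎

We next consider polynomials in a standard normal vector $G$ of any dimension. A polynomial random tensor with $j\ge1$ indices in $\{1,\dots,p\}$ has a unique expansion $R=\sum_qR_q[\mathrm{He}_q(G)]$, where the kernel $R_q$ has $j+q$ indices and is symmetric in the last $q$. If $j=1$ we require $ER=0$. Put

$$\|R\|_\omega=\max_q\omega^{2-j-q}\|R_q\|_* .$$

For a centered polynomial vector $Y\in\mathbb R^p$, define a random tensor with $j+1$ indices by

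$$\Gamma_YR=\sum_{q\ge1}\frac1q\sum_l\partial_l\big(R_q[\mathrm{He}_q(G)]\big)\otimes\partial_lY,$$

where $\partial_l$ is the derivative in $G_l$. Gaussian integration by parts gives

$$E\langle R,\nabla^jf(Y)\rangle=\langle ER,E\nabla^jf(Y)\rangle+E\langle\Gamma_YR,\nabla^{j+1}f(Y)\rangle \tag{14}$$

for $f$ with derivatives of polynomial growth.

By the product formula for Hermite polynomials, each kernel of $\Gamma_YR$ is a linear combination of symmetrized contractions of some $R_q$ with some $Y_{q'}$ along $r\ge1$ of their last indices. The coefficients depend only on the degrees. By Lemma 1(a), such a contraction has norm at most $\omega^{j+q+q'-3}\|R\|_\omega\|Y\|_\omega$. It has $j+1+q+q'-2r$ indices, so its weight is $\omega^{1+2r-j-q-q'}$. The product of the two powers is $\omega^{2r-2}\le1$. Therefore, with $K$ depending only on the degrees,

$$\|\Gamma_YR\|_\omega\le K\|Y\|_\omega\|R\|_\omega,\qquad (E\|R\|_2^2)^{1/2}\le K\sqrt p\;\omega^{\max(j-2,\,0)}\|R\|_\omega. \tag{15}$$

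The second inequality follows from $E\|R\|_2^2=\sum_qq!\|R_q\|_2^2$ and Lemma 1(c).

**Lemma 2** *Let $Y_t$ be centered polynomial vectors of degree at most $k$, continuously differentiable in $t$, with $\|Y_t\|_\omega\le3$. Their cumulant tensors satisfy*

$$\dot\kappa_j=j!\,\operatorname{Sym}E\,\Gamma_{Y_t}^{\,j-1}\dot Y_t,\qquad 2\le j\le k, \tag{16}$$

*where a dot denotes the derivative in $t$. If $f$ has bounded derivatives, then*

$$\Big|\frac d{dt}Ef(Y_t)-\sum_{j=2}^k\frac{\langle\dot\kappa_j,E\nabla^jf(Y_t)\rangle}{j!}\Big|\le Kn^{-3/2}\,\|\dot Y_t\|_\omega\sup\|\nabla^{k+1}f\|_2 . \tag{17}$$

**Proof** Put $A_j=\operatorname{Sym}E\,\Gamma_{Y_t}^{j-1}\dot Y_t$, so that $A_1=0$. Applying (14) $k$ times to $E\langle\dot Y_t,\nabla f(Y_t)\rangle$ gives

$$\frac d{dt}Ef(Y_t)=\sum_{j=2}^k\langle A_j,E\nabla^jf(Y_t)\rangle+E\langle\Gamma_{Y_t}^k\dot Y_t,\nabla^{k+1}f(Y_t)\rangle .$$

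For $f(z)=(\theta'z)^l/l!$ with $l\le k$ the last term vanishes. Hence the formal moment generating series $M_t(\theta)$ satisfies $\dot M_t=M_t\sum_j\langle A_j,\theta^{\otimes j}\rangle$ up to degree $k$. Dividing by $M_t$ proves (16).

For general $f$, the tensor $\Gamma_{Y_t}^k\dot Y_t$ has $k+1$ indices. By (15), its expected Euclidean norm is at most $K\sqrt p\,\omega^{k-1}\|\dot Y_t\|_\omega$. Now (3) gives (17). ∎

**Proof of proposition 1** Let $Y_T=G+\sum_jT_j[\mathrm{He}_{j-1}(G)]$, and let $\Lambda(T)$ have components $\{\kappa_j(Y_T)-\kappa_j(G)\}/j!$ for $2\le j\le k$. Note that $\|G\|_\omega=1$ and $\|Y_T-G\|_\omega=\|T\|_\omega$.

The operator $\Gamma_G$ maps $A[\mathrm{He}_q(G)]$ to $A[\mathrm{He}_{q-1}(G)]$, and maps constants to zero. So (16) shows that the derivative of $\Lambda$ at zero is the identity. Since $\Gamma_YR$ is linear in $Y$, (15) and (16) give

$$\|D\Lambda(T)-\mathrm{Id}\|\le K\|T\|_\omega\qquad\text{for }\|T\|_\omega\le1 .$$

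Choose $\varepsilon_k<1$ with $K\varepsilon_k\le1/2$. The family $(C_j/j!)_{j\ge2}$ has norm at most $\|C\|_\omega/2$. Therefore $T\mapsto T-\Lambda(T)+(C_j/j!)_{j\ge2}$ maps the closed ball of radius $\varepsilon_k$ into itself and contracts by a factor $1/2$. Its fixed point has the required cumulants. The last assertion follows from the inverse function theorem and $\|D\Lambda(T)^{-1}\|\le2$. ∎

Let $\mathcal T$ be the class of functions $f(z)=P(z+N\in A)$, for Borel sets $A\subset\mathbb R^p$. Then

$$d_{TV}(Y+N,\tilde Y+N)=\sup_{f\in\mathcal T}|Ef(Y)-Ef(\tilde Y)|.$$

Since $\nabla^jf(z)=E[1_A(z+N)\mathrm{He}_j(N)]$, the Cauchy–Schwarz inequality gives $\|\nabla^jf\|_2\le\sqrt{j!}$ for every $j$. Write $E_Cf=Ef(Z[C])$.

**Lemma 3** *Let $C$ and $C+D$ be admissible and let $f\in\mathcal T$.*

*(a) $|E_{C+D}f-E_Cf|\le\sum_{j=1}^k\|D_j\|_2+Kn^{-3/2}$.*

*(b) If $D_j=c_jz^{\otimes j}$ with $|z|\le\omega$, then*

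$$\Big|E_{C+D}f-\sum_{j=0}^k\frac{m_j(c)}{j!}E_C[(z'\nabla)^jf]\Big|\le K(1+|c|)^{k+1}n^{-3/2}.$$

**Proof** The families $C+tD$, $0\le t\le1$, are admissible. Put $L=\sum_{j=1}^k\langle D_j,\nabla^j\rangle/j!$. By Proposition 1, Lemma 2 and the chain rule for the mean, every $g$ with bounded derivatives satisfies

$$\frac d{dt}E_{C+tD}\,g=E_{C+tD}[Lg]+O\big(n^{-3/2}\sup\|\nabla^{k+1}g\|_2\big). \tag{18}$$

Integrating with $g=f$ proves (a).

For (b), apply (18) to $g=L^lf$ for $0\le l\le k$. The derivative of

$$\sum_{l=0}^k\frac{(1-t)^l}{l!}E_{C+tD}[L^lf]$$

is then $(1-t)^kE_{C+tD}[L^{k+1}f]/k!$, up to an error of the stated size. Here $L$ is a polynomial in $z'\nabla$ without constant term, and $|(z'\nabla)^jf|\le\sqrt{j!}\,\omega^j$. So all terms of degree above $k$ in $z'\nabla$ are also of the stated size. Integrating in $t$ and using (2) proves (b). ∎

We turn to the statistical part. Let $\mathcal A$ be generated by the random order, the errors in $J_0,\dots,J_{k+1}$, and the normal variables of Step 2. Let $\Delta$ be the maximum of $|\hat Eg-Eg(e)|$ over the functions $\psi^2$, $\psi^{(l)}$ for $0\le l\le k$, and $\cos(t_m\,\cdot)$ and $\sin(t_m\,\cdot)$ for $0\le m\le2k$. Write $\Sigma_J=\sum_{i\in J}x_i$. Because the covariates are centered, a uniformly random set $J$ of given size satisfies

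$$E|\Sigma_J|^2=\frac{|J|(n-|J|)}{n(n-1)}\,p\le p. \tag{19}$$

We use the matrix Freedman inequality (Tropp, 2011). Consider a martingale of symmetric $p\times p$ matrices, started at zero, whose increments have norm at most $R$ and whose predictable quadratic variation has norm at most $V$. Its norm exceeds $t$ with probability at most $2p\exp\{-t^2/(2V+2Rt/3)\}$. In particular, if adapted symmetric matrices satisfy $\|A_i\|\le K\omega^4$ and $\sum_iE_{i-1}A_i^2\preceq K\omega^4I$, then

$$P\Big(\Big\|\sum_i(A_i-E_{i-1}A_i)\Big\|>\omega\Big)=O(n^{-2}). \tag{20}$$

**Lemma 4** *Under (A1) and (A2) there is an event $\Omega\in\mathcal A$, with $P(\Omega^c)\le K\sqrt{p/n}$, on which*

$$W_{J_{k+3}}\succeq\{1-3(k+3)\vartheta\}I,\quad W_{J_{k+2}}\succeq I/K,\quad\max_i|x_i'(b_0-\beta)|\le\omega,\quad\Delta\le\omega .$$

*Moreover, $E[\Delta^2 1_\Omega]\le K/n$ and $E[|b_0-\beta|^2 1_\Omega]\le Kp$.*

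**Proof** *The split.* Reveal the rows of the small blocks one at a time. At least $5n/6$ rows remain undrawn, so the conditional mean of the next $x_ix_i'$ is at most $2I/n$. By (20), with probability $1-O(n^{-2})$ the small blocks have total Gram matrix at most $3(k+3)\vartheta I\preceq I/2$. This proves the first inequality.

Now reveal the rows two at a time. Suppose that the set $R$ of undrawn rows has $\nu$ elements. The next difference $\tilde x$ has conditional second moment matrix

$$2(W_R-\Sigma_R\Sigma_R'/\nu)/(\nu-1).$$

On the preceding event this is at least $(1/n-K|\Sigma_R|^2/n^2)I$. By (19), the sum of the terms $|\Sigma_R|^2/n^2$ has mean at most $p/n$. Markov's inequality and (20) show that, with probability $1-O(p/n)$, every small block has $\sum\tilde x\tilde x'\succeq\vartheta I/4$. Since $\sum\tilde x\tilde x'\preceq2W_J$, the second inequality follows. We now fix such a split.

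*The pilots.* Consider one block in Step 2, with differenced rows $\tilde x_i$ and errors $\tilde e_i$. These errors are symmetric. By (A2) and the added normal noise, their density is at least $1/K$ on $[-3,3]$. Hence $\tilde e_i$, clipped to $[-3,3]$, equals $q(\gamma_i)$ for independent standard normal $\gamma_i$ and an odd $K$-Lipschitz function $q$. Let $\bar u$ be $u$ clipped to $[-1,1]$, and put

$$\Psi_i(u)=\psi_H(q(\gamma_i)-\bar u)-(u-\bar u).$$

This function is nonincreasing, and it equals $q(\gamma_i)-u$ when $|q(\gamma_i)|\le1$. By (20), the symmetric set

$$\mathcal E=\Big\{\gamma:\ \sum_i1\{|q(\gamma_i)|\le1\}\,\tilde x_i\tilde x_i'\succeq I/K\Big\}$$

has probability $1-O(n^{-2})$.

On $\mathcal E$, the map $\delta\mapsto-\sum_i\tilde x_i\Psi_i(\tilde x_i'\delta)$ is the gradient of a $1/K$-strongly convex function. It has a unique zero $\delta(\gamma)$, which is odd in $\gamma$. For fixed $\delta$ the gradient is $K$-Lipschitz in $\gamma$, because $\sum\tilde x_i\tilde x_i'\preceq2I$. So $\delta(\gamma)$ is $K$-Lipschitz on $\mathcal E$. Extend it to all $\gamma$ by Kirszbraun's theorem and take the odd part of the extension. Then $E\delta=0$, and Gaussian concentration gives

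$$P(|\theta'\delta|>t|\theta|)\le2\exp(-t^2/K)\qquad\text{for all }\theta\in\mathbb R^p,\ t>0. \tag{21}$$

In particular $E|\delta|^2\le Kp$, and $\max_{i\le n}|x_i'\delta|\le\omega$ with probability $1-O(n^{-2})$. When this bound and $\mathcal E$ both hold, $\Psi_i(\tilde x_i'\delta)=\psi_H(\tilde e_i-\tilde x_i'\delta)$. Then $\beta+\delta$ minimizes Huber's convex objective. It is the only minimizer, since the objective is strongly convex near it. We have thus obtained independent vectors $\delta_0,\dots,\delta_k$ satisfying (21), with $b_l=\beta+\delta_l$ for all $l$ outside an event of probability $O(n^{-2})$.

*The calibration.* Replace $b_l$ by $\beta+\delta_l$ in (5). Put $u_i=x_i'\delta_0$ and $d_{im}=u_i-x_i'\delta_m$. Then

$$\sum_{l=0}^k\frac{g^{(l)}(e_i-u_i)}{l!}u_i^l=g(e_i)+O(|u_i|^{k+1}),\qquad \prod_{m=1}^ld_{im}-u_i^l=-\sum_{m=1}^lu_i^{l-m}\,x_i'\delta_m\prod_{m'<m}d_{im'} .$$

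The average of the first expression differs from $Eg(e)$ by $O(n^{-1/2})$ in $L^2$. The second contributes a bounded number of terms $\theta'\delta_m$, with $\theta=n_0^{-1}\sum_i\xi_ix_i$. Here the family $(\xi_i)$ is independent of $\delta_m$, and $E\xi_i^2\le K$ by (21). Since $|\theta|^2\le n_0^{-2}\sum_i\xi_i^2$, each such term has second moment $O(1/n)$.

Thus the modified $\Delta$ has second moment $O(1/n)$. It exceeds $\omega$ with probability $O(n^{-1}\omega^{-2})=O(n^{-1/2})$. Let $\Omega$ be the intersection of all the good events above. ∎

By (A2), $|E\exp(\mathrm it_me)|\ge\frac34\cos\frac12-\frac14>0.4$ for $m\le k$. Hence on $\Omega$ the functions $g_l$ and their first derivatives are bounded by $K$. For $|u|\le\omega$, conditionally on $\mathcal A$,

$$Eg_l(e-u)=u^l+O(\Delta+\omega^{k+1}). \tag{22}$$

Moreover, the pairs $(\chi,Q)$ used in both updates satisfy

$$E\chi(e-u)=\chi_0-u+Q(u)+O(\Delta|u|+\omega^{k+1}),\qquad \chi_0=O(\Delta),\qquad w=E\chi^2(e)+O(\Delta), \tag{23}$$

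where $\chi_0$ does not depend on $u$. For $\chi=-g_1$, the calibration error in (22) is a trigonometric polynomial in $u$ with coefficients $O(\Delta)$, and $\chi^2$ is a bounded linear combination of the sines and cosines that define $\Delta$. For (9), use Taylor's formula and (A3).

**Lemma 5** *Consider either update of Step 5. Condition on an outcome in $\Omega$, and fix a pilot $b$ for which $u_i=x_i'(b-\beta)$ satisfies $\max_i|u_i|\le\omega$. Then*

$$d_{TV}\Big(W_J^{1/2}(U-\beta),\ \mathcal N\big(\textstyle\sum_{i\in J}z_iQ(u_i),\ (w+2\sigma^2)I\big)\Big)\le K\Delta\big(|\Sigma_J|+|b-\beta|+\sqrt p\big)+Kn^{-1/2}.$$

**Proof** We have $\sum_{i\in J}z_iz_i'=I$ and $|z_i|\le K\omega^2$. The vectors $c^i=c(e_i-u_i)$ are independent and bounded by $K$. Since $c_2=m_2-m_1^2$, equations (7), (22) and (23) give

$$Ec_2^i=w-E\chi^2(e)+O(\omega)=O(\omega). \tag{24}$$

Define $\bar c^i$ by $m_j(\bar c^i)=Em_j(c^i)$ for $j\le k$. These numbers are the moments of $\mathcal N(-u_i+Q(u_i),w)$, up to $O(\Delta+\omega^{k+1})$. Therefore

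$$\bar c_1^i=E\chi(e-u_i),\qquad \bar c_2^i-w=O(\Delta+\omega^{k+1}),\qquad\bar c_j^i=O(\Delta+\omega^{k+1})\quad(j\ge3). \tag{25}$$

With independent standard normal $\zeta_i$, put

$$\tilde c^i=(\bar c_1^i+\sqrt w\,\zeta_i,\ \bar c_2^i-w,\ \bar c_3^i,\dots,\bar c_k^i).$$

By (2), $Em_j(\tilde c^i)=Em_j(c^i)$ for $j\le k$.

Following Lindeberg's method, replace the $c^i$ in (8) by the $\tilde c^i$ one at a time, and call the final family $\tilde C$. Let $C^{(i)}$ be the family at the $i$th replacement with its $i$th term omitted. By Lemma 1(b), $\omega^{2-j}\|C_j^{(i)}\|_*=O(\omega)$ for $j\ge3$. By (20), (24) and (25), $\|C_2^{(i)}\|_*=O(\omega)$ outside an event of probability $O(n^{-2})$ that depends only on $C^{(i)}$.

Outside that event $C^{(i)}$ is admissible, and it remains so when either version of the $i$th term is added. Apply Lemma 3(b) to both versions. They are independent of $C^{(i)}$ and have the same expected formal moments, so the two expansions have the same expectation. Summing over $i$ gives

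$$|E\,E_Cf-E\,E_{\tilde C}f|\le Kn^{-1/2},\qquad f\in\mathcal T .$$

Next compare $\tilde C$ with the family $C^0$ given by

$$C_1^0=\sigma^{-1}\sum_{i\in J}z_i\{-u_i+Q(u_i)+\sqrt w\,\zeta_i\},\qquad C_j^0=0\quad(j\ge2).$$

Both are admissible. By (23), (25), $\sum_iu_i^2\le|b-\beta|^2$ and Lemma 1,

$$|\tilde C_1-C_1^0|\le K\Delta(|\Sigma_J|+|b-\beta|)+K\sqrt n\,\omega^{k+1},\qquad\|\tilde C_j\|_2\le K\sqrt p\,(\Delta+\omega^{k+1})\quad(j\ge2).$$

By Lemma 3(a), $Z[C]+N$ is therefore within the stated distance of $C_1^0+G+N$. The result follows because $W_J^{1/2}(U-\beta)=\sum_{i\in J}z_iu_i+\sigma(Z[C]+N)$. ∎

**Proof of theorem 1** Take $\sigma^2=(\tau^2-v)/10$, and take $\vartheta$ so small that $v+5\sigma^2\le\tau^2\{1-3(k+3)\vartheta\}$. On $\Omega$ we have $w=V(\psi,F)+O(\Delta)\le v+\sigma^2$, so the matrix in (11) is positive semidefinite. We work conditionally on $\mathcal A$, on the event $\Omega$, and make three replacements.

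First, by Lemma 5, replace $b^\circ$ by $\beta+SG$. By Lemma 4, (19) and the Cauchy–Schwarz inequality, the expected cost in total variation is $O(\sqrt{p/n})$. The later steps use new errors and new random numbers, so they do not increase this cost.

Second, $\|S\|\le K$, so $\max_i|x_i'SG|\le\omega$ with probability $1-O(n^{-2})$, and $E|SG|\le K\sqrt p$. Apply Lemma 5 to the main block $J$. At a further expected cost $O(\sqrt{p/n})$, we may replace $W_J^{1/2}(\hat b-\beta)$ by

$$\sigma\big(B+Z[-\kappa(B)]+N\big)+(w+2\sigma^2)^{1/2}\tilde N, \tag{26}$$

where the four random vectors are independent and $\tilde N$ is standard normal.

Third, the Hermite kernels of $B$ are

$$B_q=\frac1{\sigma\,q!}\sum_{i\in J}E\,Q^{(q)}(x_i'SG)\;z_i\otimes(Sx_i)^{\otimes q}.$$

Lemma 1(b) gives $\|B_q\|_*=O(\omega^{2(q-1)})$ for $q\ge2$. Because $Q'(0)=0$, it also gives $\|B_1\|_*=O(\omega^2)$. Hence $\|B-EB\|_\omega=O(\omega)$. Applying (15) and (16) to $t(B-EB)$ gives $\|\kappa(B)\|_\omega=O(\omega)$. Now consider

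$$Y_t=tB+Z[-\kappa(tB)],\qquad0\le t\le1 .$$

These are centered polynomial vectors of degree at most $k$ in a normal vector of dimension $2p$. By Proposition 1, $\|Y_t\|_\omega\le3$ and $\|\dot Y_t\|_\omega\le K$. Cumulants of independent vectors add, so the first $k$ cumulants of $Y_t$ do not depend on $t$. Also, $Y_0$ is standard normal. By (17),

$$d_{TV}(Y_1+N,\ \mathcal N(0,2I))\le Kn^{-3/2}.$$

So (26) may be replaced by a $\mathcal N(0,(w+4\sigma^2)I)$ vector.

After these replacements, $\hat b$ has conditional distribution $\mathcal N(\beta,(w+4\sigma^2)W_J^{-1})$, and (11) has conditional distribution $\mathcal N(X\beta,\tau^2I_n)$. Adding $P(\Omega^c)$, we obtain

$$E\,d_{TV}\big(\mathcal L(y^*\mid\mathcal A),\ \mathcal N(X\beta,\tau^2I_n)\big)\le K\sqrt{p/n}, \tag{27}$$

which implies (12). ∎

**Proof of theorem 2** Let $\psi_1,\psi_2,\dots$ be smooth functions with compact support that approximate every continuously differentiable function with compact support, uniformly together with its derivative. For every $F$, the infimum of $V(\psi_l,F)$ over those $l$ with $E\psi_l'(e)>0$ is $1/I(F)$.

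For an integer $L\ge1$, run the construction with $s=L$, $\sigma=1/L$ and $\vartheta=1/\{6(k+3)L\}$. The candidate scores are $\psi_1,\dots,\psi_L$ and $10\sin(\cdot/(2L))$. Enlarge $\Delta$ to cover all of them. In Step 5 use the candidate with the smallest $w$ among those with $\hat E\psi'\ge1/L$. In Step 6 replace $\tau^2$ by

$$\hat\tau^2=(w+4\sigma^2)/\{1-1/(2L)\}.$$

Put $\hat\tau=1$ if this is undefined.

Suppose that $P(|e|\le L)\ge3/4$. The sine score has $E\psi'(e)\ge2/L$, so on $\Omega$ some candidate qualifies. The chosen score and $\hat\tau$ are $\mathcal A$-measurable. The proof of (27) used (A3) only to bound $\hat E\psi'$ from below and to make the matrix in (11) positive semidefinite. Both properties now hold on $\Omega$ by construction.

Hence the distance in Theorem 2 and $P(\Omega^c)$ are at most $K_L\omega^2$, where $K_L$ depends only on $a$ and $L$. On $\Omega$, every candidate with $E\psi'(e)\ge2/L$ qualifies, and every qualifying candidate has $|w-V(\psi,F)|\le K_L\omega$. All of this holds once $n$ exceeds a bound depending only on $a$ and $L$.

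Let $L=L_n\to\infty$ so slowly that $n$ exceeds this bound and $K_{L_n}\omega\to0$. Every fixed $F$ eventually satisfies $P(|e|\le L_n)\ge3/4$. Every fixed $\psi_l$ with $E\psi_l'(e)>0$ eventually qualifies on $\Omega$. Since all scores have $V(\psi,F)\ge1/I(F)$, both $w$ and $\hat\tau^2$ converge to $1/I(F)$ in probability. ∎

**Proof of theorem 3** (i) We may assume that $I(F)<\infty$. Compare $\beta=0$ with a $\beta$ for which $|X\beta|=1$. Since $\max_i|x_i'\beta|\le\sqrt h\to0$, the log likelihood ratio converges under $\beta=0$ to $\mathcal N(-I(F)/2,I(F))$ (Hájek and Šidák, 1967, Section VI.2). The distance between the two distributions of $y$ thus tends to $2\Phi(\sqrt{I(F)}/2)-1$. The distance between the two normal distributions is $2\Phi(1/(2\tau))-1$. A transformation cannot increase the distance, so $\tau^2\ge1/I(F)$.

(ii) Use the design of Remark 1. Let $\beta$ be uniform on $\{0,b\}^p$, with $b=6\tau\sqrt{(\log p)/m}\to\infty$. In the normal model, thresholding the least squares estimate at $b/2$ recovers $\beta$ with probability tending to one.

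Two Cauchy densities at distance $b$ have overlap at least $1/(Kb)$. So each coordinate has Bayes error at least $(Kb)^{-m}/2=p^{-o(1)}$. The coordinates are independent problems, and hence every rule based on $y$ recovers $\beta$ with probability at most $(1-p^{-o(1)})^p\to0$. A transformation as in the statement would contradict this. ∎

**Proof of corollary 2** By Corollary 1 and rescaling, we may take $y^*=X\beta+N$ and $\tau=1$. For $\alpha\ne\alpha_0$, put $j=|\alpha\setminus\alpha_0|$, $d=|\alpha_0\setminus\alpha|$ and $\mu=(I-H_\alpha)X\beta$. Then

$$M(\alpha)-M(\alpha_0)=|\mu+(H_{\alpha\cup\alpha_0}-H_\alpha)N|^2-|(H_{\alpha\cup\alpha_0}-H_{\alpha_0})N|^2+4(j-d)\log n .$$

The second term is a $\chi^2_j$ variable that depends only on $\alpha\setminus\alpha_0$, and $P(\chi_j^2>3j\log n)\le5^{j/2}n^{-6j/5}$. Union bounds show that, with probability tending to one and for all $\alpha$, this term is at most $3j\log n$ and $|\mu'N|\le2|\mu|\sqrt{(j+d)\log n}$.

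If $j>4d$, the difference is then positive. If $j\le4d$, then $d\ge1$ and the first term is at least $(7-2\sqrt5)^2d\log n>4d\log n$, so the difference is again positive. ∎

## References

Barber, R.F. and Candès, E.J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, **43**, 2055-2085.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics*, **41**, 802-837.

Bickel, P.J. (1976). Another look at robustness: a review of reviews and some new developments. *Scandinavian Journal of Statistics*, **3**, 145-168.

Bickel, P.J. (1982). On adaptive estimation. *The Annals of Statistics*, **10**, 647-671.

Cai, T.T. and Zhou, H.H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *The Annals of Statistics*, **37**, 3204-3235.

Cornish, E.A. and Fisher, R.A. (1938). Moments and cumulants in the specification of distributions. *Revue de l'Institut International de Statistique*, **5**, 307-320.

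Davie, A.M. (2014). KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*, Cham: Springer, pp. 185-201.

Furnival, G. and Wilson, R. (1974). Regressions by leaps and bounds. *Technometrics*, **16**, 499-511.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, **11**, 1-36.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. New York: Academic Press.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *The Annals of Statistics*, **1**, 799-821.

Huber, P.J. and Ronchetti, E.M. (2009). *Robust Statistics*, 2nd edition. Hoboken: Wiley.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint, arXiv:2402.07717.

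Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *The Annals of Statistics*, **17**, 382-400.

Mingo, J.A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, **262**, 2272-2288.

Müller, S. and Welsh, A.H. (2005). Outlier robust model selection in linear regression. *Journal of the American Statistical Association*, **100**, 1297-1310.

Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *Journal of Functional Analysis*, **258**, 3775-3791.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *The Annals of Statistics*, **13**, 1403-1417.

Ronchetti, E. (1985). Robust model selection in regression. *Statistics and Probability Letters*, **3**, 21-23.

Ronchetti, E. and Staudte, R.G. (1994). A robust version of Mallows' $C_p$. *Journal of the American Statistical Association*, **89**, 550-559.

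Salibian-Barrera, M. and Van Aelst, S. (2008). Robust model selection using fast and robust bootstrap. *Computational Statistics and Data Analysis*, **52**, 5121-5135.

Shao, J. (1996). Bootstrap model selection. *Journal of the American Statistical Association*, **91**, 655-665.

Tropp, J.A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, **16**, 262-270.
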